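# When Do Reinforcement Learning and Fictitious Play Agree? Competitive Games without Rebalancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hopkins showed that a suitably perturbed reinforcement model and stochastic fictitious play have the same limit in rescaled zero sum games, provided that propensities are rebalanced every period. This paper studies the process without rebalancing, in two-player games with positive payoffs. If noise is a constant added to every propensity, the two models agree with probability one in every constant sum game and at every positive noise level λ. If this noise decreases to zero slowly enough, play converges to a Nash equilibrium. For logarithmic noise and for Erev and Roth's experimentation, agreement holds when λ is small relative to the size of the game. It extends to rescaled zero sum games within a small multiple of √λ of constant sum, and this order is sharp. For each rule and all small λ there is a 3×3 rescaled zero sum game, at distance O(√λ) from constant sum, in which fictitious play converges but reinforcement learning, with positive probability, does not.

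*Journal of Economic Literature* classification numbers: C72, D83.

Keywords: Games, Reinforcement Learning, Fictitious Play, Constant Sum Games.

## 1 Introduction

When two players have opposed interests, does it matter in the long run whether they learn by reinforcement or by forming beliefs? Hopkins (1999, 2002) argued that it matters little. The expected motion of each model is a noisy replicator dynamic. For a logarithmic form of noise, he deduced that the two converge to the same perturbed equilibrium in every rescaled zero sum game (Proposition 14; I use the numbering of the 1999 version).

That result has two qualifications. First, propensities are *rebalanced* after each period, so that both players learn at the same exogenous speed. In the model of Erev and Roth (1998), each player's speed is instead determined by her accumulated payoffs. Without rebalancing, Hopkins's result for these games is only local (his Proposition 22). Second, the form of the noise matters. Beyond 2×2 games, uniform noise is covered only when the equilibrium is at the centre of the simplex, and Erev and Roth's own experimentation rule is not covered.

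Later work has addressed these points separately. Abe, Sakamoto and Iwasaki (2022) prove convergence of the replicator-mutator dynamics in zero sum games wherever the equilibrium lies. This is the mean dynamic of uniform noise *with* rebalancing. Beggs (2005) dispenses with rebalancing in the model *without* noise. He shows that in constant sum games average payoffs converge to the value, and that strategies converge if the equilibrium is unique and either it is pure or the game is 2×2. Hopkins and Posch (2005) show that the same model does not converge to linearly unstable rest points. I know of no global convergence result for the noisy rules without rebalancing in competitive games of arbitrary size.

This paper gives such a result for all three noise rules and shows how far it can be taken. Let γ be the range of the sum of the players' payoffs, in suitable units, and let λ be the noise level.

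With uniform noise, the two models have the same limit whenever γ²/λ is below a constant that depends only on the payoff bounds. This includes every constant sum game at every noise level, with no assumption of genericity or of a unique Nash equilibrium. The other two rules give the same conclusion under explicit further conditions involving the number of actions. If uniform noise decreases to zero slowly enough, play converges to an exact Nash equilibrium in every constant sum game.

These results do not cover all rescaled zero sum games, and no result can. For each rule I construct 3×3 games, with γ²/λ bounded as λ → 0, in which reinforcement learning fails to converge with positive probability. Logarithmic noise can fail even in large constant sum games. Rebalancing therefore changes the long run prediction. The examples also answer a question in Hopkins's conclusion, which asks for games in which the two models predict different outcomes.

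Section 2 describes the models and Section 3 the stochastic approximation tools. Section 4 gives the convergence results and Section 5 the counterexamples. Section 6 concludes.

## 2 The Two Models

Players A and B have $N,M\ge2$ actions and mixed strategies $x,y$. Their payoff matrices $A=(a_{ij})$ and $B=(b_{ji})$ have entries in $[1/m,m]$. Write $u_A=x\cdot Ay$, $u_B=y\cdot Bx$ and $\bar N=\max(N,M)$.

Under reinforcement learning, each player starts with arbitrary positive propensities and independently chooses actions with probabilities proportional to them. Suppose A takes action $i$ and earns $\pi$. Her propensities are updated by one of three rules, which are equations (23), (24) and (22) of Hopkins (1999).

- **(U) Uniform noise.** Propensity $i$ increases by $\pi+\lambda_A$, and every other by $\lambda_A$.
- **(L) Logarithmic noise.** Propensity $i$ increases by $\pi-\lambda_A\log x_i$, and the others are unchanged.
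- **(E) Experimentation.** Propensity $i$ increases by $(1-\lambda_A)\pi$, and every other by $\lambda_A\pi/(N-1)$. Here $\lambda_A<1/2$.

B uses the same rule with noise level $\lambda_B$. Both levels are positive. Let $\underline\lambda$ be the smaller and $\bar\lambda$ the larger.

A game is *rescaled zero sum* if $a_{ij}+kb_{ji}=c_j+d_i$ for some $k>0$ and some vectors $c,d$. Multiplying B's payoffs and propensities by $k$, and under (U) or (L) his noise level too, leaves the law of play unchanged. So I choose units in which

$$a_{ij}+b_{ji}=c_j+d_i, \tag{1}$$

and define the *imbalance* of the game as

$$\gamma=\max_{i,j}(a_{ij}+b_{ji})-\min_{i,j}(a_{ij}+b_{ji}).$$

The game is constant sum when $\gamma=0$.

Under stochastic fictitious play, A chooses $x$ to maximise $x\cdot A\bar y+\theta_A\phi(x)$, where $\bar y$ is the empirical distribution of B's past actions and $\theta_A>0$. B does likewise. The perturbation $\phi$ is either $\sum\log x_i$ or the entropy $H(x)=-\sum x_i\log x_i$, which gives exponential fictitious play. A *perturbed equilibrium* is a pair of strategies each of which solves this problem against the other. The following is known (Hofbauer and Hopkins, 2005; Hopkins, 1999, Propositions 9 and 14).

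**Proposition 1** *In a rescaled zero sum game, for either perturbation and any positive weights, there is exactly one perturbed equilibrium, and stochastic fictitious play converges to it with probability one.*

## 3 Stochastic Approximation

Let $q_n$ list both players' propensities after $n$ periods, and let $\Delta_n=q_{n+1}-q_n$. The state will be $z_n=q_n/n$. Write $z=(p,r)$, $P=\sum p_i$ and $R=\sum r_j$, so that $x=p/P$ and $y=r/R$.

The expected increment $F(z)$ depends only on $(x,y)$. For A it satisfies

$$F_i=\sigma_Ax_i\,[(Ay)_i+G_{Ai}],\qquad \sum_iF_i=u_A+g_A, \tag{2}$$

with the following entries, in which $\nu_A=\lambda_A/((N-1)\sigma_A)$.

| Rule | $\sigma_A$ | $G_{Ai}$ | $g_A$ |
|---|---|---|---|
| (U) | $1$ | $\lambda_A/x_i$ | $N\lambda_A$ |
| (L) | $1$ | $-\lambda_A\log x_i$ | $\lambda_AH(x)$ |
| (E) | $1-\lambda_AN/(N-1)$ | $\nu_Au_A/x_i$ | $0$ |

Throughout, quantities for B are defined symmetrically. Since $z_{n+1}-z_n=(\Delta_n-z_n)/(n+1)$, the associated ODE is

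$$\dot z=F(z)-z. \tag{3}$$

Equivalently, for A,

$$\dot x_i=\frac{\sigma_A}{P}\,x_i\,[(Ay+G_A)_i-x\cdot(Ay+G_A)],\qquad \dot P=u_A+g_A-P. \tag{4}$$

At an interior rest point $z^*$, the vector $Ay^*+G_A^*$ has equal entries and $P^*=u_A^*+g_A^*$. Hence $(x^*,y^*)$ is a perturbed equilibrium, for the following perturbations and weights:

- under (U), $\sum\log x_i$ with weights $\lambda_A,\lambda_B$;
- under (L), the entropy with weights $\lambda_A,\lambda_B$;
- under (E), $\sum\log x_i$ with weights $\nu_Au_A^*,\nu_Bu_B^*$.

Call the corresponding belief model the *matching* fictitious play. For the games considered here, an interior rest point exists under (U) and (L) by Proposition 1. Under (E) one exists by Brouwer's theorem, applied to the normalised expected increments, which are strictly positive.

I use the theorem of Robbins and Siegmund (1971). Suppose that $X_n,W_n,\omega_n$ are nonnegative and adapted, that $\sum\omega_n<\infty$ almost surely, and that $E_nX_{n+1}\le X_n-W_n+\omega_n$, where $E_n$ is conditional expectation. Then, almost surely, $X_n$ has a finite limit and $\sum W_n<\infty$.

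The next lemma controls the process near the boundary.

**Lemma 1** *(a) There is a nonrandom $C$ with $1/m\le P_n,R_n\le C$ for all $n\ge1$. Under (L), if $\bar\lambda\log(e\bar N)$ is below a positive constant depending only on $m$, then $P_n,R_n\le2m$ from some nonrandom date on.*

*(b) Under (L), and under (U) even with noise levels that are nonincreasing over time, $\sum_nE[(\Delta_{kn}/q_{kn})^2]<\infty$ for every coordinate $k$.*

**Proof:** In the Appendix. ∎

The second lemma is a version of the principle that an attainable attractor is reached with positive probability (Benaïm, 1999).

**Lemma 2** *Let $\mathcal T$ be a cone whose section $\|z\|_1=1$ is a compact subset of the open orthant. Suppose it is defined, within a conical neighbourhood, by finitely many inequalities $\psi_k\le0$, with each $\psi_k$ smooth and homogeneous of degree zero. Assume that:*

1. *$\dot\psi_k<0$ at every point of $\mathcal T$ where $\psi_k=0$;*
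2. *along some sequence of action pairs, $z_n$ is eventually in $\mathcal T$ and $\limsup\psi_k(z_n)<0$ for all $k$;*
3. *$\mathcal T$ contains no rest point of (3).*

*Then, with positive probability, $z_n$ eventually remains in $\mathcal T$ and $(x_n,y_n)$ does not converge.*

**Proof:** In the Appendix. ∎

## 4 When the Models Agree

The main result is the following.

**Proposition 2** *For each $m$ there is an $\varepsilon>0$, depending only on $m$, with the following property. Let the game satisfy (1), and suppose that*

$$\begin{aligned}
\gamma^2&\le\varepsilon\underline\lambda &&\text{under (U)},\\
\gamma^2+\bar\lambda^2\log^2(e\bar N)&\le\varepsilon\underline\lambda&&\text{under (L)},\\
\bar N(\gamma^2+\bar\lambda^2)&\le\varepsilon\underline\lambda&&\text{under (E)}.
\end{aligned}$$

*Then (3) has a unique interior rest point. From any positive initial propensities, reinforcement learning without rebalancing converges with probability one to $(x^*,y^*)$, the limit of the matching fictitious play.*

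**Proof:** In the Appendix. ∎

In a constant sum game the condition for (U) always holds. With a common noise level, the conditions for (L) and (E) then read $\lambda\log^2(e\bar N)\le\varepsilon$ and $\lambda\bar N\le\varepsilon$.

The proof rests on one identity. Fix an interior rest point and put

$$\xi=x-x^*,\quad \eta=y-y^*,\quad \alpha=P^*/P,\quad\beta=R^*/R,\quad T=P(\alpha-1)^2+R(\beta-1)^2.$$

With $K_A=\sum x_i^*\log(x_i^*/x_i)$, define $V=V_A+V_B\ge0$ by

$$V_A=P-P^*-P^*\log(P/P^*)+P^*K_A/\sigma_A. \tag{5}$$

When $\sigma_A=\sigma_B=1$, this is Volterra's function $\sum_k[z_k-z_k^*-z_k^*\log(z_k/z_k^*)]$. Relative entropy is the usual tool for zero sum replicator dynamics (Hofbauer and Sigmund, 1998; Abe et al., 2022). The use of logarithms of the propensities themselves is in the spirit of Beggs (2005).

**Lemma 3** *Along (3),*

$$-\dot V=T+(\alpha-1)\,c\cdot\eta+(\beta-1)\,d\cdot\xi+Z_A+Z_B, \tag{6}$$

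*where $Z_A=\xi\cdot(\beta G_A^*-\alpha G_A)+(\alpha-1)(g_A-g_A^*)$.*

**Proof:** By (4), $\dot V_A=(1-\alpha)(u_A+g_A-P)+\alpha\,\xi\cdot(Ay+G_A)$. Substituting $\xi\cdot Ay=u_A-u_A^*-x^*\cdot A\eta$ gives

$$\dot V_A=-P(\alpha-1)^2+(u_A-u_A^*)+(1-\alpha)(g_A-g_A^*)-\alpha\,x^*\cdot A\eta+\alpha\,\xi\cdot G_A.$$

By (1) and B's rest point condition, $x^*\cdot A\eta=c\cdot\eta+\eta\cdot G_B^*$. Add the corresponding expression for $\dot V_B$, and use $u_A+u_B-u_A^*-u_B^*=c\cdot\eta+d\cdot\xi$. ∎

The identity explains the square root. Fluctuations in the speed of learning contribute $T$, and noise contributes a term of order $\lambda(\|\xi\|^2+\|\eta\|^2)$. Both are stabilising. The imbalance enters through a cross term of order $\gamma\sqrt T(\|\xi\|+\|\eta\|)$, which they dominate when $\gamma^2/\lambda$ is small.

Under (U) the estimates are uniform in the noise level, so the noise can be withdrawn as play proceeds.

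**Proposition 3** *In any constant sum game, let the players use (U) with noise levels $\lambda_n$ and $k\lambda_n$ in period $n$, where $k>0$. Suppose $\lambda_n$ is nonincreasing, $\lambda_n\to0$ and $\sum\lambda_n/n=\infty$. Then with probability one $(x_n,y_n)$ converges to a nonrandom Nash equilibrium, namely the limit of the matching perturbed equilibria as the noise vanishes.*

**Proof:** In the Appendix. ∎

For example, $\lambda_n=1/\log(n+2)$ works for all constant sum games at once.

## 5 When the Models Disagree

In this section both players have the same noise level $\lambda$. The first result shows that the order $\gamma^2\asymp\lambda$ in Proposition 2 is sharp.

**Proposition 4** *Fix one of the three rules. There are $C,\kappa>0$ such that for every sufficiently small $\lambda>0$ there is a 3×3 game satisfying (1), with payoffs in $[1/3,3]$ and $\gamma\le C\sqrt\lambda$, that has the following property. From any positive initial propensities, with positive probability, $(x_n,y_n)$ does not converge and eventually stays at distance at least $\kappa$ from the limit of the matching fictitious play.*

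**Proof:** In the Appendix. ∎

The games are close to rock-scissors-paper. Let $\mathbf 1=(1,1,1)^T$ and $\Pi=I-\mathbf{11}^T/3$. Define $J$ by $(Js)_i=(s_{i+1}-s_{i-1})/\sqrt3$, with indices modulo 3, and let

$$A_0=\mathbf{11}^T+J,\qquad Y=\mathrm{diag}(2,-1,-1),\qquad S=\Pi Y\Pi.$$

For small $0<\delta\le\tau$, put

$$\begin{aligned}\hat A&=A_0-\delta S+\delta\tau\Pi, & A&=\hat A(I+\tau Y),\\ \hat B&=A_0+\delta S+\delta\tau\Pi, & B&=\hat B(I-\tau Y).\end{aligned} \tag{7}$$

On the plane $\mathbf 1^\perp$, $J$ is a quarter turn and $S$ is a reflection. So $S^2=\Pi$ and $JS$ is symmetric. It follows that

$$\Pi A\Pi=J+\tau JS-\delta(1-\tau^2)S,\qquad \Pi B\Pi=J-\tau JS+\delta(1-\tau^2)S.$$

Hence $\Pi(A+B^T)\Pi=0$, which is (1). Clearly $\gamma=O(\tau)$.

The construction exploits a difference between the models. Fictitious play is unaffected when a term depending on the opponent's action is *added* to a player's payoff. The noiseless reinforcement dynamic is unaffected, up to changes of variables and time, when payoffs are *multiplied* by such a term. This is a form of the barycentric transformation of replicator equations (Hofbauer and Sigmund, 1998).

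Reinforcement learners thus behave as if they were playing $(\hat A,\hat B)$. In that game the term $\delta\tau\Pi$ pushes play outward, while the effect of $\delta S$ is only of order $\delta^2$. Noise can then balance the outward push at a positive distance from equilibrium, as mutation does in single-population rock-scissors-paper (Mobilia, 2010; Toupo and Strogatz, 2015).

The dependence on $\bar N$ in the condition for (L) also has the right order. The proof uses the sensitivity of logit choice to duplicate alternatives, noted by Debreu (1960).

**Proposition 5** *There is a $C>0$ such that for every sufficiently small $\lambda>0$ there is a constant sum game, with payoffs in $[1/3,3]$ and $\lambda\log^2(e\bar N)\le C$, in which rule (L) fails to converge with positive probability from any positive initial propensities.*

**Proof:** In the Appendix. ∎

In the games of Propositions 4 and 5, rule (L) *with* rebalancing converges with probability one, by Hopkins's Proposition 14.

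## 6 Conclusions

The agreement between noisy reinforcement learning and stochastic fictitious play survives the removal of rebalancing in constant sum games. Under uniform noise it holds at every noise level, and under the other two rules it holds for sufficiently small noise. For a given number of actions and small $\lambda$, the largest imbalance that guarantees agreement is of order $\sqrt\lambda$. Beyond that, payoff terms that have no effect on best responses can prevent reinforcement learners from settling down.

Some questions remain. Only the order of the threshold is determined here, and the counterexamples vary with $\lambda$. I do not know whether rule (E) converges in all constant sum games at every admissible noise level.

## Appendix

**Proof of Lemma 1.** (a) The lower bound is immediate, as is the upper bound under (U) and (E). Under (L), let $Q_n=nP_n$ and suppose action $i$ is taken $n_i$ times in the first $n$ periods. After $l$ uses its propensity is at least $q_{i0}+l/m$. Its logarithmic bonuses therefore total at most

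$$\lambda_A\log(Q_n/q_{i0})+\lambda_A\sum_{l=1}^{n_i}\log(mQ_n/l)\le\lambda_A\log(Q_n/q_{i0})+\lambda_An_i\log(emQ_n/n_i).$$

Summing over $i$ and using concavity,

$$P_n\le m+\lambda_A\log(eNmP_n)+O\big((1+|\log(nP_n)|)/n\big),$$

with a nonrandom implied constant. This bounds $P_n$. The last claim follows from $\log(mP_n)\le mP_n$.

(b) If $i$ is chosen, $q_i$ rises by at least $1/m$. Since $x_{in}=q_{in}/Q_n$, $q_{in}\ge q_{i0}$ and $Q_n\le Cn$, there is a $\kappa>0$ with

$$E_n\frac1{q_{i,n+1}}\le\frac1{q_{in}}\Big(1-\frac{q_{in}}{(mq_{in}+1)Q_n}\Big)\le\frac1{q_{in}}\Big(1-\frac\kappa n\Big).$$

Thus $E[1/q_{in}]=O(n^{-\kappa})$. Under (L) we have $x_{in}\ge q_{i0}/(Cn)$, and under (U) we have $q_{in}\ge n\lambda_{A,n}$. In both cases

$$E_n(\Delta_{in}/q_{in})^2=O\Big(\frac1{n^2}+\frac{\log^2(n+1)}{nq_{in}}\Big),$$

and the expectation of this is summable. ∎

**Proof of Lemma 2.** By compactness there is an $\epsilon>0$ such that $\dot\psi_k\le0$ on $\mathcal T\cap\{\psi_k\ge-\epsilon\}$ for every $k$. We may take $\epsilon$ so small that, along the given sequence of actions, all $\psi_k(z_n)\le-\epsilon$ for large $n$. Every finite initial segment of that sequence has positive probability.

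While $z_n\in\mathcal T$, Lemma 1(a) confines it to a compact subset of the open orthant. The increment of $\psi_k(z_n)$ is then the sum of $\dot\psi_k(z_n)/(n+1)$, a martingale difference of size $O(1/n)$, and a remainder $O(n^{-2})$.

Start at a large date $n_0$ with all $\psi_k\le-\epsilon$. To leave $\mathcal T$, some $\psi_k$ must cross $[-\epsilon,0]$, where its drift is nonpositive. Its martingale, stopped on exit, must therefore oscillate by at least $\epsilon/2$. By Doob's inequality this has probability $O(1/n_0)$.

Finally, suppose the process stays in $\mathcal T$ and $(x_n,y_n)$ converges. The increments $\Delta_n$ have bounded conditional variances. By the martingale strong law, $z_n$ almost surely converges on this event to the value of $F$ at the limit. That is a rest point in $\mathcal T$, a contradiction. ∎

**Proof of Proposition 2.** Fix an interior rest point. In Steps 1–3, $C$ and $\kappa$ denote positive constants depending only on $m$. Let $\Gamma=2m^2$ and

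$$\Omega=\{z>0:\ P,R\ge1/m,\ \ \alpha,\beta\in[1/\Gamma,\Gamma]\}.$$

Under (U), both $P^*$ and, for large $n$, $P_n$ lie in $[N\lambda_A+1/m,\,N\lambda_A+2m]$. Under (L) and (E), for small $\varepsilon$, they lie in $[1/m,2m]$. So $z_n\in\Omega$ from a nonrandom date on.

Let $\rho_i=x_i/x_i^*$ and $K_A'=\sum x_i\log\rho_i$. Define

$$D_A=\sum_i\frac{(\rho_i-1)^2}{\rho_i}\quad\text{under (U) and (E)},\qquad D_A=K_A+K_A'\quad\text{under (L)}.$$

Then $D_A\ge\|\xi\|_1^2$, by the Cauchy–Schwarz or the Pinsker inequality. Put $D=D_A+D_B$. On $\Omega$, the two terms of (6) containing $c$ and $d$ are at most $C\gamma\sqrt{TD}$ in absolute value.

Steps 1–3 show that on $\Omega$

$$-\dot{\tilde V}\ge\kappa(T+\lambda_0D). \tag{8}$$

Under (U) and (L), $\tilde V=V$ and $\lambda_0=\underline\lambda$. Under (E), $\tilde V-V$ is bounded on $\Omega$ and $\lambda_0=\underline\lambda/\bar N$.

*Step 1: rule (U).* Here $Z_A=\lambda_A\sum_i[\beta(\rho_i-1)+\alpha(1/\rho_i-1)]$. Let

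$$\Lambda_A=\min\{N\lambda_A,\ \max_i(Ay^*)_i-u_A^*\}.$$

The rest point condition is $\lambda_A/x_i^*=N\lambda_A+u_A^*-(Ay^*)_i$. So we can write $\lambda_A=(N\lambda_A-\Lambda_A)x_i^*+\lambda_i'$, where $\lambda_i'\ge0$ and $\sum\lambda_i'=\Lambda_A$.

Now $\sum x_i^*(\rho_i-1)=0$ and $\sum x_i^*(1/\rho_i-1)\ge0$. Also $t\rho+s/\rho\ge2\sqrt{st}$. Hence for all $s,t>0$,

$$\lambda_A\sum_i[t(\rho_i-1)+s(1/\rho_i-1)]\ge-\Lambda_A(\sqrt s-\sqrt t)^2. \tag{9}$$

I claim that $\Lambda_A+\Lambda_B\le P_0:=\min(P^*,R^*)$. Suppose first that $\gamma\le1/m$. Then $(Ay^*)_i+1/m\le u_A^*+u_B^*+\gamma$ gives $\Lambda_A\le\min(N\lambda_A,u_B^*)$. Likewise $\Lambda_B\le\min(M\lambda_B,u_A^*)$. The claim follows because $P^*=N\lambda_A+u_A^*$ and $R^*=M\lambda_B+u_B^*$. If instead $\gamma>1/m$, taking $\varepsilon\le m^{-3}$ forces $\underline\lambda\ge m$, and then $\Lambda_A+\Lambda_B\le2m\le P_0$.

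Next, using $\sqrt{\alpha\beta}+1/\sqrt{\alpha\beta}\ge2$,

$$T\ge P_0\Big(\alpha+\beta+\frac1\alpha+\frac1\beta-4\Big)\ge P_0(1+\Gamma^{-2})(\sqrt\alpha-\sqrt\beta)^2.$$

Apply (9) with $s=\alpha-\epsilon$ and $t=\beta-\epsilon$, where $\epsilon=\Gamma^{-3}/4$, and do the same for B. On $\Omega$ we have $(\sqrt s-\sqrt t)^2\le(\sqrt\alpha-\sqrt\beta)^2/(1-\epsilon\Gamma)$. Therefore

$$Z_A+Z_B\ge\epsilon\underline\lambda D-\frac{T}{(1-\epsilon\Gamma)(1+\Gamma^{-2})}.$$

The denominator exceeds one. Thus $-\dot V\ge\kappa(T+\underline\lambda D)-C\gamma\sqrt{TD}$, which gives (8) for small $\varepsilon$.

*Step 2: rule (L).* Direct substitution gives

$$Z_A=\lambda_A\big[\alpha K_A+\beta K_A'+(\beta-1)(H(x)-H(x^*))\big].$$

Along the segment $x(t)=x^*+t\xi$, the derivative of $H$ is $\sum\xi_i\log(e/x_i(t))$. The function $\log^2(es)$ is concave for $s\ge1$, so $\sum x_i\log^2(e/x_i)\le\log^2(eN)$. Also $\int_0^1\sum\xi_i^2/x_i(t)\,dt=D_A$. By Cauchy–Schwarz,

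$$|H(x)-H(x^*)|\le\log(eN)\sqrt{D_A}.$$

Hence $-\dot V\ge T+\underline\lambda D/\Gamma-C(\gamma+\bar\lambda\log(e\bar N))\sqrt{TD}$, and (8) follows.

*Step 3: rule (E).* For small $\varepsilon$ we have $\lambda_A/N\le\nu_A\le4\lambda_A/N$. Here

$$Z_A=\nu_A\sum_i[\beta u_A^*(\rho_i-1)+\alpha u_A(1/\rho_i-1)].$$

Let $\chi(\rho)=2(\rho-1)/(\rho+1)$ and $X_A=\sum\chi(\rho_i)$. The identity

$$t(\rho-1)+s(1/\rho-1)=\frac{t\rho+s}{\rho+1}\cdot\frac{(\rho-1)^2}{\rho}+(t-s)\chi(\rho)$$

gives $Z_A\ge\kappa\nu_AD_A+\nu_A(\beta u_A^*-\alpha u_A)X_A$. Since $u_A=\dot P+P$ and $u_A^*=P^*$,

$$\beta u_A^*-\alpha u_A=P^*\Big(\beta-1+\frac d{dt}\log\alpha\Big).$$

Define

$$\tilde V=V+\nu_AP^*X_A\log\alpha+\nu_BR^*X_B\log\beta.$$

In the resulting lower bound for $-\dot{\tilde V}$, the terms in $\frac d{dt}\log\alpha$ cancel. What is left of them is $\nu_AP^*[(\beta-1)X_A-\dot X_A\log\alpha]$, together with its analogue for B.

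Since $\chi(\rho)^2\le(\rho-1)^2/\rho$, we have $\sum|\chi(\rho_i)|\le\sqrt{ND_A}$. To bound $\dot X_A$, put $f_i=\sigma_A\nu_A/x_i^*$. The rest point condition is $\sigma_A(Ay^*)_i+u_A^*(f_i-1)=0$. So $f_i\le1$, and

$$P\,\frac{\dot x_i}{x_i}=\sigma_A(A\eta)_i+(u_A-u_A^*)(f_i-1)+u_Af_i(1/\rho_i-1).$$

Now $\dot X_A=\sum\rho_i\chi'(\rho_i)\dot x_i/x_i$, where $\rho\chi'(\rho)\le1$ and $\rho\chi'(\rho)|1/\rho-1|\le2|\chi(\rho)|$. Hence $|\dot X_A|\le CN\sqrt D$. Also $|\beta-1|+|\log\alpha|\le C\sqrt T$. Altogether,

$$-\dot{\tilde V}\ge T+\kappa\underline\lambda D/\bar N-C(\gamma+\bar\lambda)\sqrt{TD},$$

and (8) follows.

*Step 4: the stochastic process.* I claim that for large $n$

$$E_n\tilde V(z_{n+1})\le\tilde V(z_n)+\frac{\dot{\tilde V}(z_n)}{n+1}+\omega_n,\qquad \omega_n\ge0,\quad\sum\omega_n<\infty\ \text{ a.s.} \tag{10}$$

Under (U) and (E), the increment of every propensity is bounded above and away from zero. So $z_n$ stays in a compact convex subset of the open orthant, and Taylor's theorem gives $\omega_n=O(n^{-2})$.

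Under (L), write $z_{k,n+1}=z_{kn}(1+t_k)$. Then $t_k\ge-1/2$ and $t_k^2\le(\Delta_{kn}/q_{kn})^2+n^{-2}$. Apply $-\log(1+t)\le-t+t^2$ to the Volterra form of $V$. This gives (10) with $\omega_n=\sum_kz_k^*E_nt_k^2$, which is summable by Lemma 1(b).

The function $\tilde V$ is bounded below on $\Omega$. By (8), (10) and the Robbins–Siegmund theorem, almost surely $V(z_n)$ is bounded and $\sum\|z_n-z^*\|^2/n<\infty$. Boundedness of $V$ keeps $z_n$ in a compact subset of the open orthant, so $\|z_{n+1}-z_n\|=O(1/n)$.

Each time $\|z_n-z^*\|$ exceeds a given $\epsilon>0$, it therefore stays above $\epsilon/2$ for a block of periods over which $\sum1/n$ is bounded below. This can happen only finitely often, so $z_n\to z^*$. As $z^*$ was an arbitrary interior rest point, it is unique. Proposition 1 identifies the limit of fictitious play. ∎

**Proof of Proposition 3.** Let $z^*(\lambda)$ be the rest point for noise levels $(\lambda,k\lambda)$, and let $V_\lambda$ be the corresponding function (5). The map $z^*(\cdot)$ is semialgebraic and bounded near zero, so it has a convergent Puiseux expansion there (Bochnak, Coste and Roy, 1998). It thus has a limit, and its derivative is $O(\lambda^{\vartheta-1})$ for some $\vartheta>0$. The limit gives a Nash equilibrium, because $(Ay^*)_i\le u_A^*+N\lambda$, and similarly for B.

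We have

$$\frac{\partial V_\lambda(z)}{\partial\lambda}=\sum_l\frac{dz_l^*}{d\lambda}\log\frac{z_l^*}{z_l}.$$

For $\lambda\in[\lambda_{n+1},\lambda_n]$, every coordinate of $z^*(\lambda)$ and of $z_{n+1}$ lies between $\min(1,k)\lambda$ and a constant. So for large $n$,

$$|V_{\lambda_{n+1}}(z_{n+1})-V_{\lambda_n}(z_{n+1})|\le C\int_{\lambda_{n+1}}^{\lambda_n}\lambda^{\vartheta-1}|\log\lambda|\,d\lambda,$$

and these bounds are summable.

Since $\lambda_n\to0$, the state $z_n$ eventually lies in the set $\Omega$ for $\lambda_n$. Inequality (8) then holds with a constant independent of $n$. The argument given for (L) in Step 4 yields (10) for $V_{\lambda_n}$, again by Lemma 1(b).

Finally, $\log s\le s-1$ gives $K_A\le\sum x_i^*(\rho_i-1)^2/\rho_i\le D_A$, and also $V_\lambda\le C(T+D)$. Put $X_n=V_{\lambda_n}(z_n)$. We have shown that, for large $n$,

$$E_nX_{n+1}\le X_n-\kappa\lambda_nX_n/n+\omega_n',$$

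with $\omega_n'$ summable. So $X_n$ converges and $\sum\lambda_nX_n/n<\infty$, which forces $X_n\to0$. Pinsker's inequality completes the proof. ∎

**Proof of Proposition 4.** Use the game (7) with $\delta=\theta\tau$ and $\lambda=\mu\delta\tau$. The constant $\mu$ is fixed in Step 3 and $\theta\in(0,1)$ in Step 4, after which $\tau\to0$. Then $\gamma=O(\tau)=O(\sqrt\lambda)$, and every sufficiently small $\lambda$ is obtained. Write $\circ$ for the coordinatewise product.

*Step 1: change of variables.* A's equation in (3) is

$$\dot p=\frac{p\circ Ar}{PR}+\lambda b(z)-p,$$

where $b_i$ equals $1$ under (U), $-x_i\log x_i$ under (L), and $(u_A-3x_i(Ay)_i)/2$ under (E). Put

$$\hat p=(I-\tau Y)p,\qquad\hat r=(I+\tau Y)r,\qquad w=2(\hat p,\hat r)/(\hat P+\hat R),$$

where $\hat P,\hat R$ are the coordinate sums. Then $Ar=\hat A\hat r$ and $Bp=\hat B\hat p$. Multiply the vector field by the positive factor $(\hat P+\hat R)PR/(2\hat P\hat R)$, and denote derivatives in the new time by a prime. Uniformly on compact subsets of the interior,

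$$w'=f-\tfrac12\Big(\sum_kf_k\Big)w+O(\lambda\tau),\qquad f=\hat F(w)+\lambda b^0(w).$$

Here $\hat F$ is the noiseless expected increment in the game $(\hat A,\hat B)$, and $b^0$ lists both players' noise terms in the game $(A_0,A_0)$.

Write $w=(s+v,s-v)$, with $s$ in the simplex and $v\in\mathbb R^3$. In this proof, let $\xi=s-\mathbf 1/3$. Exchanging the players sends $v$ to $-v$. The contributions of $A_0$, $\delta\tau\Pi$ and $b^0$ commute with this exchange, while that of $\delta S$ anticommutes with it. Expanding in $v$ therefore gives

$$\begin{aligned}s'&=s\circ Js+\delta\tau\,(f_2(s)+\mu f_3(s))+O(|v|^2+\delta|v|+\lambda\tau),\\ v'&=\mathcal M(s)v+O(|v|^2+\delta).\end{aligned} \tag{11}$$

Here $f_2=s\circ\xi-|\xi|^2s$ and $f_3=b-(\mathbf 1\cdot b)s$, with $b$ evaluated at $x=y=s$ in the game $A_0$. The matrix $\mathcal M(s)$ comes from the noiseless dynamic for $(A_0,A_0)$.

The flow $s'=s\circ Js$ conserves $h(s)=-\frac13\sum\log(3s_i)$, and its level curves with $h>0$ are periodic orbits. Since $\xi'=J\xi/3+O(|\xi|^2)$, the period $t_h$ tends to $6\pi$ as $h\to0$. Let $\langle\cdot\rangle$ denote the time average over such an orbit.

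*Step 2: for small $h>0$, all Floquet multipliers of $v'=\mathcal M(s)v$ lie inside the unit circle.* In the noiseless game $(A_0,A_0)$, the variables $\zeta_i=\log(p_i/r_i)$ satisfy $\dot\zeta=A_0(r-p)/(PR)$. To first order $\zeta_i=2v_i/s_i$. So the linear equation for $v$ is equivalent to

$$\zeta'=-A_0\,\mathrm{diag}(s)\,\zeta. \tag{12}$$

Its coefficient matrix has trace $-1$. Let $\Phi$ be its fundamental matrix, so that $\det\Phi(t_h)=e^{-t_h}$.

Let $\Sigma$ be the cyclic permutation matrix that equals $e^{2\pi J/3}$ on $\mathbf 1^\perp$. By symmetry, $s(t+t_h/3)=\Sigma s(t)$, and hence $\Phi(t_h)=(\Sigma^{-1}\Phi(t_h/3))^3$. As $h\to0$, the eigenvalues of $\Sigma^{-1}\Phi(t_h/3)$ tend to $e^{-2\pi}$ and $e^{\pm4\pi i/3}$. For small $h$ the last two are nonreal and therefore conjugate. Thus $\Phi(t_h)$ has one eigenvalue near $e^{-6\pi}$, and two others of equal modulus near one. It is enough to show that the first exceeds $e^{-t_h}$.

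Seek a solution $\zeta=\zeta_0(\mathbf 1+\varphi)$ with $\zeta_0$ scalar and $\varphi\perp\mathbf 1$. Then (12) becomes

$$\zeta_0'=-(1+\xi\cdot\varphi)\zeta_0,\qquad\varphi'=(1+\xi\cdot\varphi)\varphi-J\xi-J(s\circ\varphi).$$

Let $\varrho$ be the maximum of $|\xi|$ on the orbit, and put $\varphi=(-6\xi+9J\xi)/13+\psi$. The terms linear in $\xi$ cancel. For $|\psi|\le\varrho$, what remains is

$$\psi'=\psi-J\psi/3+O(\varrho^2).$$

For a suitable $C$ and small $\varrho$, this field points outward on the circle $|\psi|=C\varrho^2$. Brouwer's theorem, applied to the backward period map, gives a periodic solution inside that circle. For this solution,

$$\langle\xi\cdot\varphi\rangle=-\tfrac6{13}\langle|\xi|^2\rangle+O(\varrho^3)<0.$$

The resulting multiplier $\exp(-t_h(1+\langle\xi\cdot\varphi\rangle))$ is near $e^{-6\pi}$ and exceeds $e^{-t_h}$, as required.

*Step 3: the average drift.* We have $\nabla h\cdot f_2=|\xi|^2$ and $\nabla h\cdot f_3=-\mathcal D$. With $\ell_i=3s_i-1$,

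$$\mathcal D=\sum_i\Big(\frac1{1+\ell_i}-1\Big)\ \text{ under (U)},\qquad\mathcal D=\frac13\sum_i\ell_i\log(1+\ell_i)\ \text{ under (L)}.$$

Under (E), $\mathcal D$ is half its value under (U).

Let $L_k=\sum\ell_i^k$, so that $L_1=0$ and $L_4=L_2^2/2$. Let $e_i=\ell_{i+1}-\ell_{i-1}$. Up to a constant change of time, the unperturbed flow is $\ell_i'=(1+\ell_i)e_i$. Then

$$e_i'=3\ell_i^2-3\ell_i-L_2,\qquad e_{i+1}e_{i-1}=L_2/2-3\ell_i^2,$$

and so $(e_1e_2e_3)'=9L_3-3L_4$. Averaging gives $\langle L_3\rangle=\langle L_4\rangle/3$. Taylor expansion now yields

$$\langle\mathcal D\rangle=\langle L_2\rangle+\tfrac23\langle L_4\rangle+O(h^{5/2})\ \text{ under (U)},$$

$$3\langle\mathcal D\rangle=\langle L_2\rangle+\tfrac16\langle L_4\rangle+O(h^{5/2})\ \text{ under (L)}.$$

Also $|\xi|^2=L_2/9$ and $L_2=6h+O(h^{3/2})$. Under each rule, therefore,

$$\langle\mathcal D\rangle/\langle|\xi|^2\rangle=k_0(1+k_1h+o(h)),\qquad k_0,k_1>0.$$

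We can thus fix $0<h_1<h_2$ and $\mu>0$ such that Step 2 applies for all $h\le2h_2$, and such that

$$\bar g(h):=\langle|\xi|^2-\mu\mathcal D\rangle\quad\text{satisfies}\quad\bar g(h_1)>0>\bar g(h_2).$$

*Step 4: a trapping region.* Work on the annulus $h_1/2\le h\le2h_2$. Let $\Phi_s(t)$ be the fundamental matrix of $v'=\mathcal Mv$ along the unperturbed orbit starting at $s$. By Step 2 and compactness, there is a $t_0$ with $\|\Phi_s(t_0)\|\le1/2$ throughout the annulus. Define

$$\mathcal Q(s,v)=\int_0^{t_0}|\Phi_s(t)v|^2dt.$$

This is smooth and uniformly positive definite in $v$. For small $v$, (11) gives

$$\mathcal Q'\le-\tfrac34|v|^2+C(|v|^3+\delta|v|).$$

So for any sufficiently large $C_1$, which can be chosen independently of $\theta$ and $\tau$, we have $\mathcal Q'<0$ on $\mathcal Q=C_1\delta^2$ once $\tau$ is small.

Integrating along the closed orbits from a transversal gives a smooth function $k(s)$ with

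$$\nabla k\cdot(s\circ Js)=|\xi|^2-\mu\mathcal D-\bar g(h).$$

Put $\tilde h=h-\delta\tau k$. Where $\mathcal Q\le C_1\delta^2$, (11) gives

$$\tilde h'=\delta\tau\,[\bar g(h)+O(\theta+\tau)],$$

with an implied constant independent of $\theta$ and $\tau$. Fix $\theta$ small. Then for all small $\tau$ the cone

$$\mathcal T=\{h_1\le\tilde h\le h_2,\ \ \mathcal Q\le C_1\delta^2\}$$

satisfies condition 1 of Lemma 2. It satisfies condition 3 because $s\circ Js$ is bounded away from zero on the annulus.

*Step 5: attainability.* Choose $\bar s$ with $h(\bar s)=(h_1+h_2)/2$. Let the players follow a sequence of pairs $(i,i)$ with limiting frequencies $\bar s_i$. Along it, every choice probability is eventually bounded below by a constant independent of $\tau$. So noise contributes $O(\lambda)$ per period, and for large $n$

$$\hat p_i=\bar s_i\hat a_{ii}(1-\tau^2Y_{ii}^2)+O(\lambda),\qquad\hat r_i=\bar s_i\hat b_{ii}(1-\tau^2Y_{ii}^2)+O(\lambda).$$

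Thus $s=\bar s+O(\tau)$ and $v=O(\delta)$, with constants independent of $\theta$, $\tau$ and $C_1$. Taking $C_1$ large enough in Step 4 ensures condition 2.

Lemma 2 now gives nonconvergence with positive probability. On $\mathcal T$ we have $x=s+O(\tau)$, so $x$ is bounded away from $\mathbf 1/3$ uniformly in small $\tau$. The matching perturbed equilibrium has weights $O(\lambda)$. As $\tau\to0$ it therefore tends to $(\mathbf 1/3,\mathbf 1/3)$, the unique Nash equilibrium of $(A_0,A_0)$. This gives the constant $\kappa$. ∎

**Proof of Proposition 5.** Start from the game just constructed for (L), with vectors $c,d$ as in (1). Put

$$\tilde d_i=d_i-\min d+\tau,\qquad\tilde c_j=c_j-\min c+\tau.$$

Replace action $i$ of A by $N_i=\lceil e^{\tilde d_i/\lambda}\rceil$ copies, each paying $a_{ij}-\tilde d_i$. Replace action $j$ of B by $\lceil e^{\tilde c_j/\lambda}\rceil$ copies, each paying $b_{ji}-\tilde c_j$. The new game is constant sum, and its payoffs are within $O(\tau)$ of those of $A_0$. Moreover, $\log\bar N=O(\tau/\lambda)=O(\lambda^{-1/2})$ and $\lambda\log N_i=\tilde d_i+O(\lambda\tau)$.

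Let $p_i$ and $x_i$ now denote totals over the copies of $i$, and let $\pi_i=(\pi_{il})_l$ be the shares within that group. By (2), with $A$ still the 3×3 matrix,

$$\dot p_i=x_i\,[(Ay)_i-\lambda\log x_i+\lambda H(\pi_i)-\tilde d_i]-p_i,$$

$$\frac d{dt}\log\frac{\pi_{il}}{\pi_{il'}}=-\frac\lambda P\log\frac{\pi_{il}}{\pi_{il'}}.$$

Add to the definition of $\mathcal T$ the inequalities $\log(\pi_{il}/\pi_{il'})\le\tau$, for all pairs of copies of any action of either player. These satisfy condition 1 of Lemma 2. They also imply $|H(\pi_i)-\log N_i|\le\tau$. The group totals therefore obey the 3×3 equations up to an error $O(\lambda\tau)$, which (11) already allows. So conditions 1 and 3 hold as before.

For condition 2, follow the sequence of groups used in Step 5, always choosing a copy with the least propensity in its group. Increments are $O(\log n)$, so propensities within a group differ by $O(\log n)$, while the group's total grows linearly. Hence each $\pi_i$ tends to the uniform distribution.

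Since $\lambda\log(e\bar N)=O(\tau)$, Lemma 1(a) again bounds the group probabilities below, independently of $\tau$. The increment to group $i$, when it is chosen, is then eventually $a_{ii}+O(\lambda)$, and similarly for B. The estimates of Step 5 apply, and Lemma 2 completes the proof. ∎

## References

Abe, K., Sakamoto, M., Iwasaki, A. (2022). "Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games," arXiv:2206.09254.

Beggs, A.W. (2005). "On the convergence of reinforcement learning," *J. Econ. Theory*, **122**, 1-36.

Benaïm, M. (1999). "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1-68. Berlin: Springer.

Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry*. Berlin: Springer.

Debreu, G. (1960). "Review of R. D. Luce, *Individual Choice Behavior*," *Amer. Econ. Rev.*, **50**, 186-188.

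Erev, I., Roth, A.E. (1998). "Predicting how people play games: reinforcement learning in experimental games with unique, mixed strategy equilibria," *Amer. Econ. Rev.*, **88**, 848-881.

Hofbauer, J., Hopkins, E. (2005). "Learning in perturbed asymmetric games," *Games Econ. Behav.*, **52**, 133-152.

Hofbauer, J., Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge, UK: Cambridge University Press.

Hopkins, E. (1999). "Two competing models of how people learn in games," working paper, October.

Hopkins, E. (2002). "Two competing models of how people learn in games," *Econometrica*, **70**, 2141-2166.

Hopkins, E., Posch, M. (2005). "Attainability of boundary points under reinforcement learning," *Games Econ. Behav.*, **53**, 110-125.

Mobilia, M. (2010). "Oscillatory dynamics in rock-paper-scissors games with mutations," *J. Theor. Biol.*, **264**, 1-10.

Robbins, H., Siegmund, D. (1971). "A convergence theorem for non negative almost supermartingales and some applications," in J.S. Rustagi (ed.), *Optimizing Methods in Statistics*, 233-257. New York: Academic Press.

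Toupo, D.F.P., Strogatz, S.H. (2015). "Nonlinear dynamics of the rock-paper-scissors game with mutations," *Phys. Rev. E*, **91**, 052907.
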